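# A Converse to the Verifier Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which curves occur as the optimal verification time of a language, viewed as a function of certificate length. By Kaptein's Verifier Trade-off Theorem, such a curve drops by at most a factor of two per bit. We prove a converse for single-tape verifiers. For times between $n\log n$ and $n^{2-\varepsilon}$ and certificates of up to $n^{\varepsilon/3}$ bits, every constructible non-increasing curve with this property is, up to constant factors, the curve of some language. The result extends to longer certificates under one further inequality. Enlarging its range polynomially would imply an $n^{1+\Omega(1)}$ time lower bound for SAT. For two-party communication we characterize all trade-off curves up to constant factors.

**Keywords:** Certificate length; Limited nondeterminism; Single-tape Turing machines; Communication complexity.

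## 1. Introduction

The time hierarchy theorem [1] shows that essentially every constructible time bound is the complexity of some language. For verification, the complexity of a language is an entire curve, which records the best time $T(n,b)$ attainable with $b$ certificate bits. Up to constant factors, this curve obeys two rules:

- Additional bits cannot hurt: $T(n,b+d)\le T(n,b)$.
- Additional bits can be enumerated: $T(n,b)\le 2^d\,T(n,b+d)$.

The second rule is the Verifier Trade-off Theorem of Kaptein [2], who illustrates it with a curve that halves at every bit. He also remarks that the overheads of a single tape may put the theoretical speed-up out of reach.

In this work we ask whether there is a third rule. For instance, must certificate bits have diminishing returns? Could the first $n^{0.1}$ bits be useless, and each of the next $0.8\log n$ bits halve the time? Theorem 4.1 shows that on a single tape, throughout a wide subquadratic range, there is no third rule. One language follows any prescribed admissible curve at all certificate lengths. The proof uses no hardness assumption.

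We obtain three further results:

- **All Communication Curves.** We determine, up to constant factors, all possible trade-offs between certificate length and two-party communication (Theorem 4.5).
- **Additive Separations.** For times $n\log n\le t=o(n^2)$ and certificate lengths $b=o(\sqrt t)$, adding $d(n)$ bits strengthens single-tape verifiers exactly when $d$ is unbounded. A similar separation holds for space-bounded multi-tape verifiers (Corollary 5.1).
- **Limits of the Range.** A drop in verification time polynomially outside our range would show that SAT has no almost-linear-time multi-tape algorithm (Theorem 5.2).

Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 proves the main theorems, Section 5 gives consequences, and Section 6 states what remains open.

## 2. Related Work

Limited nondeterminism goes back to Kintala and Fischer, who obtained an infinite hierarchy for real-time machines [3]. Buss and Goldsmith [4] studied logarithmically many guesses in quasilinear time, and Salamon and Wehar [5] derived conditional trade-offs between time and witness length. Beigel and Goldsmith [6] realized arbitrary consistent patterns of collapse among limited-nondeterminism classes relative to oracles. We realize quantitative curves, and we use no oracle.

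The closest results concern communication. The curve that halves from the first bit onward is given by the textbook example of non-equality. Hromkovič and Schnitger [7] proved almost tight bounds for protocols with a limited number of guesses, and Klauck [8] proved bounds of this kind for one-way protocols. Hromkovič and Sauerhoff [9] listed an asymptotically exact trade-off as an open problem and solved the one-way case. These works analyze particular functions. Theorem 4.5 is exact up to constant factors for any number of rounds, and it covers every possible curve.

Several of our tools are classical. Crossing sequences are due to Hennie [10]; see [11] for their use as protocols, including in time–space bounds. Lemma 4.2 uses the discrepancy of the inner product [12]. Its separation of heavy from light values is related to arguments of Braverman and Weinstein [13] and Göös et al. [14]. Here it is applied to exponentially many evaluation points that are only $k$-wise independent. Lemma 4.3 adapts Frobenius doubling [15] and Umans's reduction of modular composition to multipoint evaluation [16] to a single tape. Theorem 5.2 combines Paterson's block decomposition [17] with Nepomnjaščiĭ's speed-up [18], in the spirit of Kannan [19].

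## 3. Preliminaries

### 3.1 Defining Verifiers and Protocols

**Definition 3.1 (Single-Tape Verifier).** A *single-tape verifier* is a deterministic Turing machine with one read-write tape, infinite to the right. The tape initially holds $z\#w$, where $z$ is the binary input and $w$ the binary certificate. The head starts on the first cell. The machine verifies $L$ *with $b(n)$ bits in time $t(n)$* if, for all $z$ of length $n$:

- if $z\in L$, it accepts for some $w$ with $|w|\le b(n)$;
- if $z\notin L$, it accepts for no $w$;
- it halts within $t(n)$ steps for every $w$.

Verifiers are single-tape unless we say otherwise. The *crossing sequence* of a run at a boundary between two cells lists the states in which the head crosses that boundary.

**Definition 3.2 (Communication with Certificates).** For a non-constant Boolean function $f(x,y)$, let $N_b(f)$ be the least value of $b'+c$ such that $b'\le b$ and $f$ is the OR of $2^{b'}$ functions, each with a deterministic protocol of cost at most $c$.

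Thus $N_0(f)$ is the deterministic communication complexity, and $\min_bN_b(f)$ is the nondeterministic one up to an additive constant. A protocol of cost $c$ partitions the inputs into at most $2^c$ nonempty rectangles, called its *leaves* [11].

### 3.2 Additional notation

Logarithms are binary, and $\tilde O$ hides polylogarithmic factors. An integer function is *constructible* if it is computable in polynomial time with its arguments and value in binary. The class $\mathsf{VER}(t,b)$ consists of the languages verifiable with $b(n)$ bits in time $O(t(n))$.

### 3.3 Language-Level Curves

**Definition 3.3 (Admissible and Realized Curves).** A *curve* is a constructible positive function $T(n,b)$, together with a constructible $B(n)$ such that $T(n,b)$ has one value $T_\infty(n)$ for all $b\ge B(n)$. It is *admissible* if
$$T(n,b+1)\le T(n,b)\le 2\,T(n,b+1)\qquad\text{for all }n,b.$$
A language $L$ *realizes* $T$ if, for every constructible $b(n)$:

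- some verifier for $L$ with $b(n)$ bits runs in time $O(T(n,b(n)))$;
- every verifier for $L$ with $b(n)$ bits needs time $\Omega(T(n,b(n)))$, at all sufficiently large $n$.

These are language-level bounds in the sense of [2].

### 3.4 Fundamental Relationships

We use two standard facts about a single tape.

**(F1)** Carrying a $p$-bit register on extra tracks costs $O(p)$ steps per cell moved. Hence measuring $n$, computing constructible parameters and marking the fields of the input takes $O(n\log n)$ steps. Multiplication modulo a binary polynomial of degree $a$ takes $O(a^2)$ steps.

**(F2)** A random-access computation with $\tilde O(m)$ operations on $O(\log m)$-bit words can be simulated in $\tilde O(m^2)$ steps, by sweeping over the memory once per operation. This covers multiplication and division by monic polynomials over $\mathbb F_2$ and $\mathbb F_2[S]/(\varphi)$, for operands of $m$ bits in total. When the coefficient ring is a field, it also covers greatest common divisors [20].

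The enumeration rule holds in this model. For constructible $b,d$ with $b+d\le n$, and for $t\ge n\log n$,
$$\mathsf{VER}(t,b+d)\subseteq\mathsf{VER}(2^dt,b).\tag{1}$$
Indeed, the new verifier rejects if $|w|>b$. Otherwise it keeps a clean copy of the tape on a separate track and tries every extension of $w$ by at most $d$ bits.

## 4. The Realization Theorem

**Theorem 4.1 (Realization Theorem).** *There is an absolute constant $c_0$ with the following property. Let $T$ be an admissible curve such that, for all large $n$:*

1. *$T_\infty(n)\ge n\log n$ and $T(n,0)\le n^2/\log^{c_0}n$;*
2. *$(b+1)^2\,T(n,b)\le T_\infty(n)^2/\log^{c_0}n$ for all $b\le B(n)$.*

*Then some language realizes $T$.*

In particular, both conditions hold whenever $n\log n\le T\le n^{2-\varepsilon}$ and $B(n)\le n^{\varepsilon/3}$ for a fixed $\varepsilon>0$. In that range, admissibility alone suffices.

The proof rests on the identity
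$$T(n,b)=\max_{0\le j\le B(n)}\ \max\bigl\{T_\infty(n),\ T(n,j)\min\{1,2^{j-b}\}\bigr\}.$$
It suffices to build a problem whose curve stays flat until a prescribed bit $j$ and then halves with every bit. The corner must be placed within $O(1)$ bits of $j$, even when $j$ is a power of $n$.

**Definition 4.1 (The Common-Root Problem).** Let $a,k\ge1$ and $D\ge16$ be integers. Let $\varphi\in\mathbb F_2[S]$ be monic of degree $a$, and put
$$F=\mathbb F_2[S]/(\varphi),\qquad q=2^a,\qquad \ell=aD,\qquad m=2\ell k.$$
Alice holds $x=(x_{ij})$ and Bob holds $y=(y_{ij})$, where $i\in\{1,2\}$ and $1\le j\le D$. Each entry is a polynomial in $F[X]$ of degree less than $k$, so each player has $m$ bits. The pair $(x,y)$ is *positive* if
$$P_1=\sum_jx_{1j}y_{1j}\quad\text{and}\quad P_2=\sum_jx_{2j}y_{2j}$$
have a common root in $F$.

To test a candidate $\xi\in F$, Alice sends the $2\ell$-bit list of values $x(\xi)$. A protocol of cost $c$ can therefore test about $c/\ell$ of the $q$ candidates. The first lemma shows that this is optimal until $c$ is comparable to the input length.

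**Lemma 4.2 (Few Roots per Protocol).** *Let $\varphi$ be irreducible. There is a distribution $\nu$ on positive pairs such that every deterministic protocol of cost $c$, whose accepted set $A$ contains only positive pairs, satisfies*
$$c\ \ge\ \frac{\ell}{32}\bigl(\min\{k,\ q\,\nu(A)\}-8\bigr).$$

**Proof.** Let $\mu$ be the uniform distribution on pairs, and let $U=F^D\times F^D$. Under $\mu$, the values $x(\xi)$ at up to $k$ distinct points are independent and uniform in $U$. The same holds for $y$. Put $K=2^{\ell/8}$, and note that $q\le2^{\ell/16}$.

*Step 1: a discrepancy bound.* For $u,v\in U$, let $e(u,v)=q^2$ if $\langle u_1,v_1\rangle=\langle u_2,v_2\rangle=0$, and let $e(u,v)=0$ otherwise. For a nontrivial additive character $\chi$ of $F$,
$$e(u,v)=\sum_{\lambda\in F^2}\chi\bigl(\lambda_1\langle u_1,v_1\rangle+\lambda_2\langle u_2,v_2\rangle\bigr).$$
If $\lambda_i\ne0$, the $2^\ell\times2^\ell$ sign matrix with entries $\chi(\lambda_i\langle u_i,v_i\rangle)$ has orthogonal rows, so its operator norm is $2^{\ell/2}$.

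Let $\alpha,\beta:U\to[0,K]$, and let $u,v$ be independent and uniform. Fixing $u_{3-i}$ and $v_{3-i}$ shows that each term with $\lambda\ne0$ contributes at most $K^22^{-\ell/2}\le q^{-4}$ in absolute value to $\mathbb E[\alpha(u)\beta(v)e(u,v)]$. Therefore
$$\bigl|\mathbb E[\alpha(u)\beta(v)e(u,v)]-\mathbb E\alpha\cdot\mathbb E\beta\bigr|\le q^{-2}.\tag{2}$$

*Step 2: the distribution.* Let $Z=\mathbb E\,e(u,v)$. Two homogeneous linear equations in $v$ hold with probability at least $q^{-2}$, so $Z\ge1$. By (2), $Z\le1+q^{-2}$. Define
$$\mu_\xi(x,y)=e(x(\xi),y(\xi))\,\mu(x,y),\qquad \nu=\frac1{qZ}\sum_{\xi\in F}\mu_\xi .$$
Each $\mu_\xi$ has total mass $Z$, so $\nu$ is a distribution on positive pairs. Since $A$ contains only positive pairs, a union bound over roots gives $\mu(A)\le qZ/q^2\le2/q$.

*Step 3: heavy and light pairs.* For a leaf $R=R_1\times R_2$ and a point $\xi$, put
$$\alpha_{R,\xi}(u)=|U|\Pr_{x\in R_1}[x(\xi)=u],\qquad \beta_{R,\xi}(v)=|U|\Pr_{y\in R_2}[y(\xi)=v].$$
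Call a pair $(x,y)\in R$ *heavy at $\xi$* if $\alpha_{R,\xi}(x(\xi))>K$ or $\beta_{R,\xi}(y(\xi))>K$. Let $H_\xi$ be the set of all pairs heavy at $\xi$, and let $G_\xi$ be its complement.

Obtain $\alpha,\beta$ from $\alpha_{R,\xi},\beta_{R,\xi}$ by replacing values above $K$ with zero. Then
$$\mu(R\cap G_\xi)=\mu(R)\,\mathbb E\alpha\,\mathbb E\beta,\qquad \mu_\xi(R\cap G_\xi)=\mu(R)\,\mathbb E[\alpha(u)\beta(v)e(u,v)].$$
By (2), every union $W$ of leaves satisfies
$$|\mu_\xi(W\cap G_\xi)-\mu(W\cap G_\xi)|\le q^{-2}.$$
Taking $W$ to be the whole input space also controls the heavy pairs:
$$\mu_\xi(H_\xi)=Z-\mu_\xi(G_\xi)\le\mu(H_\xi)+2q^{-2}.$$
Taking $W=A$ now gives $\mu_\xi(A)\le\mu(H_\xi)+\mu(A)+3q^{-2}$. We sum over $\xi$ and use $Z\ge1$ to obtain
$$q\,\nu(A)\le\sum_\xi\mu(H_\xi)+4.\tag{3}$$

*Step 4: few points are heavy.* Let $p=\lceil16c/\ell\rceil+1$. If $p>k$, then $k<32c/\ell+8$ and the lemma holds. Assume $p\le k$.

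For any leaf $R$ and any $x$, let $h_R(x)$ count the points $\xi$ with $\alpha_{R,\xi}(x(\xi))>K$. Each $\alpha_{R,\xi}$ has mean $1$, so it exceeds $K$ on at most a $1/K$ fraction of $U$. By $p$-wise independence, a uniform $x$ satisfies
$$\Pr[h_R(x)\ge p]\le(q/K)^p\le2^{-p\ell/16}.$$
A union bound over the leaves gives
$$\Pr[\max_Rh_R(x)\ge p]\le2^{c-p\ell/16}\le2^{-\ell/16}\le1/q.$$
Since $h_R\le q$, it follows that $\mathbb E\max_Rh_R(x)\le p$. The same argument applies to Bob, so $\sum_\xi\mu(H_\xi)\le2p$. By (3),
$$q\,\nu(A)\le2p+4\le32c/\ell+8.\qquad\square$$

The flat part of the curve needs a fast algorithm that uses no certificate. Trying all candidates is too slow, since $q$ may be exponential in a power of $n$.

**Lemma 4.3 (Deciding without a Certificate).** *On a single tape, irreducibility of $\varphi$ is decidable in $\tilde O(a^2)$ steps. For irreducible $\varphi$, positivity of $(x,y)$ is decidable in $\tilde O(m^2)$ steps.*

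**Proof.** Let $G\in F[X]$ be monic of degree $d\ge1$, where $F$ need not be a field. Represent elements of $\mathcal R=F[X]/(G)$ by polynomials $h\in\mathbb F_2[S,X]$ with $\deg_Sh<a$ and $\deg_Xh<d$. Put $M=ad$.

*Substitution.* Given such an $h$ and $u,v\in\mathcal R$, we compute $h(u,v)\in\mathcal R$ in $\tilde O(M^2)$ steps.

By (F2), we can compute representatives $z_1,\dots,z_s$ of the powers $u^{2^i}$ with $2^i<a$ and $v^{2^i}$ with $2^i<d$. Here $s=\lceil\log a\rceil+\lceil\log d\rceil$. Writing the exponents of $h$ in binary gives a multilinear polynomial $H$, with the same coefficients as $h$, such that $h(u,v)=H(z_1,\dots,z_s)$ in $\mathcal R$.

Before reduction, $Q=H(z_1,\dots,z_s)\in\mathbb F_2[S,X]$ has $\deg_SQ\le sa$ and $\deg_XQ\le sd$. Its coefficients can thus be read off from $Q^*(S)=Q(S,S^{sa+1})$. Choose the least $r$ with $2^r-1>sa+sd(sa+1)$. Then $2^r=\tilde O(M)$, and we construct $\mathbb F_{2^r}$ by exhaustive search.

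For each nonzero $\zeta\in\mathbb F_{2^r}$, compute each value $z_i(\zeta,\zeta^{sa+1})$ in one sweep over $z_i$. One further sweep over $h$ gives $Q^*(\zeta)$. Since $2^r-1$ is odd and exceeds $\deg Q^*$, the coefficient of $S^i$ in $Q^*$ is
$$\sum_{\zeta\ne0}Q^*(\zeta)\,\zeta^{-i}\qquad(0\le i<2^r-1).$$
Each coefficient takes one sweep over the stored values.

In total there are $\tilde O(M)$ sweeps over $\tilde O(M)$ cells, with polylogarithmic work per cell. Finally we reduce $Q$ modulo $\varphi$ and $G$ using (F2).

*Frobenius powers.* Every $h\in\mathcal R$ satisfies $h^{2^i}=h(S^{2^i},X^{2^i})$. From the pair $(S^{2^i},X^{2^i})$, two substitutions give the pair for $2i$, and two squarings give the pair for $i+1$. Hence the pair for any $i\le a$ is computable in $\tilde O(M^2)$ steps.

*The two tests.* By Rabin's criterion [21], $\varphi$ is irreducible if and only if it divides $S^{2^a}-S$ and is coprime to $S^{2^{a/p}}-S$ for every prime $p\mid a$. We compute these powers with $G=X$, in $\tilde O(a^2)$ steps.

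For positivity, compute $P_1$ and $P_2$, and accept if both are zero. Otherwise let $G$ be their monic greatest common divisor, and reject if $G=1$. In the remaining case, compute $X^q\bmod G$ and accept if and only if $\gcd(G,X^q-X)\ne1$. Here $M\le2ak\le m$, so the time is $\tilde O(m^2)$. $\square$

We now place the problem on the tape. Let $m\le g\le n/5$. An input $z$ of length $n$ is *read with parameters $(a,D,k,g)$* by parsing a suffix of it as
$$x\ v\ y\ \varphi,\qquad |x|=|y|=m,\quad |v|=g.$$
The polynomial $\varphi$ is given by its $a$ non-leading coefficients, and the contents of the *gap* $v$ are ignored. This suffix has length at most $4g$ and lies next to the certificate.

**Lemma 4.4 (Bounds on the Tape).**

*(a) Once the fields are marked, positivity can be verified with $b$ bits in time $O(g\ell\,2^{\max\{a-b,0\}})$, whether or not $\varphi$ is irreducible.*

*(b) Fix all symbols of $z$ outside $x$ and $y$, with $\varphi$ irreducible. Suppose that such a string belongs to $L$ exactly when $(x,y)$ is positive. If a verifier $V$ for $L$ uses $b$ bits and time $t$ at length $n$, then*
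$$t+g\ \ge\ \gamma\,g\ell\,\bigl(\min\{k,2^{a-b-2}\}-8\bigr),$$
*where $\gamma>0$ depends only on $V$.*

**Proof.** (a) The certificate supplies the first $\min\{a,b\}$ bits of $\xi$, and the verifier tries all completions. It carries $\xi$, $\varphi$ and a constant number of accumulators in a register of $O(a)$ bits.

For each of the $2D$ index pairs, it visits $x_{ij}$ and $y_{ij}$, evaluates both by Horner's rule, and adds their product to an accumulator. By (F1), travel costs $O(ga)$ and arithmetic costs $O(ka^2)=O(ga)$. One candidate therefore costs $O(gaD)=O(g\ell)$.

(b) There are fewer than $2^{b+1}$ certificates of length at most $b$. So one fixed certificate $w$ is accepted on a set of $\nu$-measure at least $2^{-b-1}$.

Consider the $g$ boundaries immediately to the right of the cells of the gap. In every run, at least half of them are crossed at most $2t/g$ times. Hence there is one fixed boundary such that, with $\nu$-probability at least $2^{-b-2}$, the verifier accepts $w$ and crosses this boundary at most $2t/g$ times.

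Let Alice simulate the tape to the left of this boundary and Bob the tape to its right. They exchange the state at each crossing, announce the result when $V$ halts, and reject if there are more than $2t/g$ crossings. This protocol has cost $O(t/g+1)$ and accepts only positive pairs. Lemma 4.2 gives the bound. $\square$

**Proof of Theorem 4.1.** Fix an integer $\kappa\ge1$ such that, with $\Lambda=\lceil\log n\rceil^\kappa$, the algorithms of Lemma 4.3 take $O(a^2\Lambda)$ and $O(m^2\Lambda)$ steps whenever $m\le n$. Put $c_0=\kappa+3$, and write $T_j=T(n,j)$. All estimates below hold for large $n$, uniformly in $j$. The language contains no strings of the finitely many remaining lengths.

*Parameters.* For $0\le j\le B(n)$, set
$$k=2^{\lceil\log(T_j/T_\infty)\rceil+4},\qquad a=j+2+\log k,\qquad g=\bigl\lceil\sqrt{\Lambda T_j}\,\bigr\rceil,\qquad D=\Bigl\lceil\frac{T_\infty}{ga}\Bigr\rceil .$$
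Condition 1 gives $g=o(n)$ and $a=O((j+1)\log n)$. Condition 2 then gives $ga=O(T_\infty/\sqrt{\log n})$. Thus $D\ge16$, and
$$T_\infty\le g\ell\le2T_\infty,\qquad 16T_j\le g\ell k\le64T_j.\tag{4}$$
It follows that $m\le128T_j/g\le128g/\Lambda\le g$. In particular,
$$gm+m^2\Lambda=O(T_j),\qquad a^2\Lambda\le am\Lambda=O(ga)=O(T_\infty).\tag{5}$$

*The language.* The first $\lceil\log n\rceil$ bits of $z$ encode an index $j$.

- If $j\le B(n)$, read $z$ with the parameters above. Put $z$ in $L$ if $\varphi$ is irreducible and $(x,y)$ is positive.
- If $j>B(n)$, parse a suffix of $z$ as $xvy$, with all three parts of length $E=\lceil\sqrt{T_\infty}\rceil=o(n)$. Put $z$ in $L$ if $x=y$.

Condition 2 at $b=B(n)$ shows that $B(n)+1<n$, so every index up to $B(n)+1$ occurs.

*Upper bound.* Let $b=b(n)$ be constructible. Parsing takes $O(n\log n)=O(T_\infty)$ steps. If $j>B(n)$, direct comparison takes $O(E^2)=O(T_\infty)$ steps. Otherwise the verifier tests $\varphi$ for irreducibility, in $O(T_\infty)$ steps by (5). Two cases remain.

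- If $b\le j$, it ignores the certificate, copies $x$ next to $y$ and applies Lemma 4.3. By (5), this takes $O(T_j)$ steps, and $T_j\le T_b$.
- If $b>j$, it applies Lemma 4.4(a). Since $2^a=4k\,2^j$, the time is $O(T_\infty+2^{j-b}T_j)$ by (4). Admissibility gives $2^{j-b}T_j\le T_b$.

The total is $O(T_b)$ in every case.

*Lower bound.* Let $V$ verify $L$ with $b$ bits in time $t$.

If $b\le B(n)$, fix the index $j=b$ and an irreducible $\varphi$. Then $2^{a-b-2}=k\ge16$. Lemma 4.4(b) and (4) give
$$t+g\ge\gamma g\ell k/2\ge8\gamma T_b.$$
Since $g\le n=o(T_b)$, we have $t=\Omega(T_b)$.

If $b>B(n)$, we use Hennie's argument [10]. Fix $j=B(n)+1$ and all symbols outside $x$ and $y$. For each $x$, choose an accepting run on the input with $y=x$, and a gap boundary that this run crosses at most $t/E$ times. Suppose two different strings gave the same boundary and crossing sequence. The left part of one tape, joined to the right part of the other including its certificate, would then be an accepted non-member. Hence $E\cdot2^{O(t/E+1)}\ge2^E$, and $t=\Omega(E^2)=\Omega(T_\infty)=\Omega(T_b)$. $\square$

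**Remark 4.2.** The lower bound does not require $b(n)$ to be constructible. The language itself is decidable on a single tape in time $O(n^2)$.

For protocols, the same construction gives a full characterization. Call a sequence $C(0),C(1),\dots$ of positive integers with minimum $C_\infty$ *feasible* if
$$C(b+1)\le C(b)\le2C(b+1)\ \text{ for all }b,\qquad C(b)=C_\infty\ \text{ for all }b\ge C_\infty .$$

**Theorem 4.5 (All Communication Curves).** *For every non-constant $f$, the sequence $N_b(f)$ is feasible. Conversely, for every feasible $C$ there is a total function $f$ on inputs of $O(C(0))$ bits with*
$$N_b(f)=\Theta(C(b))\qquad\text{for all }b\ge0.$$
*All implied constants are absolute.*

**Proof.** Monotonicity is immediate. Running protocols in pairs saves one certificate bit and at most doubles the cost. A cover attaining $\min_bN_b(f)$ uses at most that many certificate bits. Thus $N_b(f)$ is feasible.

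Conversely, let $B=C_\infty$. For $0\le j\le B$, set
$$k=2^{\lceil\log(C(j)/B)\rceil+4},\qquad a=j+\log k,\qquad D=16\lceil B/a\rceil .$$
Since $C(j)\le2^{B-j}B$, we have $a\le B+4$. Hence $\ell=\Theta(B)$ and $m=\Theta(C(j))$.

Alice's input begins with an index $j$ of $\lceil\log(B+2)\rceil$ bits. For $j\le B$, the function $f$ is the common-root problem with these parameters and a fixed irreducible $\varphi$. For larger $j$, it is equality on $B$ bits. Unused input bits are ignored.

For the upper bound, use $b'=\min\{b,B\}$ certificate bits, so that $C(b')=C(b)$. The certificate, the index and the equality test each cost $O(B)$. Suppose $j\le B$. If $b'\le j$, Alice sends $x$ at cost $O(C(j))=O(C(b))$. Otherwise the certificate is a prefix of a root, and Alice sends $x(\xi)$ for all its completions. This costs
$$O\bigl(\ell\,2^{\max\{a-b',0\}}\bigr)=O\bigl(B+2^{j-b'}C(j)\bigr)=O(C(b)).$$

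For the lower bound with $b\le B$, fix $j=b$. One protocol of the cover accepts a set of $\nu$-measure at least $2^{-b}=k/q$. By Lemma 4.2, its cost is at least $\ell k/64=\Omega(C(b))$. For $b>B$, covering the equal pairs needs $2^B$ rectangles, so $N_b(f)\ge B$. $\square$

**Remark 4.3 (Private Guesses).** The function constructed has the same curve if guesses are private and free, with at most $b$ in total. For the upper bound, Alice guesses the certificate and sends it. For the lower bound at $b\le B$, the players read their guesses from opposite ends of one public $b$-bit string. The bound for equality is unchanged.

## 5. Applications and further examples

### 5.1 The Value of a Certificate Bit

**Example 5.1 (Prescribed Shapes).** Each curve in Table 1 satisfies Theorem 4.1 after its values are rounded up to powers of two.

| Shape | Verification time with $b$ bits | Final value |
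|---|---|---|
| Immediate halving | $n^{3/2}/2^b$ | $n^{5/4}$ |
| Slow decay | $n^{3/2}/(b+1)$ | $n^{5/4}$ |
| Late drop | $n^{1.9}$ up to $b=\lceil n^{0.1}\rceil$, then halving per bit | $n^{1.1}$ |

*Table 1. Three realized curves. Each is constant once it reaches its final value.*

More generally, let $e:[0,\beta_0]\to(1,2)$ be piecewise linear, with rational data and slopes in $[-1,0]$. Put $\lambda=\lceil\log n\rceil$ and
$$T(n,b)=2^{\lceil\lambda\,e(\min\{b/\lambda,\,\beta_0\})\rceil}.$$
Theorem 4.1 gives one language whose verification time with $\lceil\beta\log n\rceil$ bits is $\Theta(n^{e(\beta)})$ for every rational $\beta\in[0,\beta_0]$. Useful and useless stretches of the certificate can therefore alternate arbitrarily.

Part (b) of the next corollary uses the multi-tape model of [2], where input and certificate lie on separate read-only tapes. Space is counted on the work tapes only.

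**Corollary 5.1 (Additive Separations).** *Let $t,s,b,d$ be constructible.*

*(a) If $n\log n\le t=o(n^2)$ and $b=o(\sqrt t)$, then $\mathsf{VER}(t,b)=\mathsf{VER}(t,b+d)$ if and only if $d$ is bounded.*

*(b) Suppose that $b+\log n\le s$, that $s\cdot(b+1)=o(n)$, and that $d$ is unbounded. Suppose also that $s,b,d$ are constructible within space $O(\log n)$. Then some language has a multi-tape verifier with time $O(n)$ and space $O(s)$ using $b+d$ bits, but has no such verifier using $b$ bits.*

**Proof.** In each part we specify a function $\rho(n)\to\infty$. Let $k$ be the largest power of two not exceeding $\min\{2^{d-2},\rho\}$, and let $a=b+2+\log k\le b+d$. The language consists of the inputs for which $(x,y)$ is positive, with no irreducibility requirement. It is empty at small lengths and at lengths where $k<16$. If $d$ is unbounded, so is $k$.

(a) For bounded $d$, use (1). Otherwise take
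$$\rho=\min\Bigl\{\frac n{\sqrt t},\frac{\sqrt t}{b+1}\Bigr\},\qquad g=\lceil2\sqrt{tk}\,\rceil,\qquad D=\Bigl\lceil\frac t{ga}\Bigr\rceil .$$
Then $g=O(n/\sqrt\rho)=o(n)$ and $ga=O(t\log\rho/\sqrt\rho)=o(t)$. Hence $D\ge16$, $t\le g\ell\le2t$ and $m\le4tk/g\le g$. Lemma 4.4 gives time $O(t)$ with $b+d$ bits. With $b$ bits it gives time $\Omega(kt)$ wherever $k\ge16$.

(b) Take
$$\rho=\sqrt{n/(s\cdot(b+1))},\qquad g=\lfloor n/5\rfloor,\qquad D=16\lceil s/a\rceil.$$
Then $a=O(s)$, $\ell=\Theta(s)$ and $ma=O(n\log\rho/\rho)=o(n)$.

Given $\xi$ as its certificate, the verifier reads $\varphi$, stores $x(\xi)$, crosses the gap and computes $y(\xi)$. Binary counters locate the fields in $O(n)$ total time, and the arithmetic takes $O(ma)$ steps. The space used is $O(s)$.

For the lower bound, repeat the proof of Lemma 4.4(b) on the input tape. Each crossing now transmits the state, the work tapes and the other head positions, which take $O(s)$ bits. A verifier with $b$ bits and time $\tau$ thus satisfies $s\cdot(\tau/g+1)=\Omega(\ell k)$. Since $k$ is unbounded, $\tau$ is not $O(n)$. $\square$

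### 5.2 Natural Problems

**Example 5.2 (Periodicity and Rotation).** By standard arguments, the two case studies of [2] show none of this variety on a single tape. Both PERIODIC and STRING-ROTATION reduce to string matching, which takes linear time on several tapes [22] and hence $O(n^2)$ time on one.

For $|x|=E$, put $p_x=x\,1\,0^{E+1}\,1$. The long runs of zeros fix the alignment. So, for $|y|=E$, the word $p_xp_y$ is a proper power exactly when $x=y$, and $p_y$ is a rotation of $p_x$ exactly when $x=y$. Hennie's argument, applied inside the first long run, gives time $\Omega(n^2)$ at these input lengths for certificates of any size.

### 5.3 Class Separations Beyond the Range

Apart from logarithms, the upper limits in Theorem 4.1 read
$$T(n,b)\le\min\{n^2,\ T_\infty^2/(b+1)^2\}\qquad\text{for }b\le B(n).$$
The same expression becomes a universal limit if SAT is very easy.

**Theorem 5.2 (A Conditional Third Rule).** *Suppose that, for every $\delta>0$, SAT instances of length $N$ can be decided in deterministic multi-tape time $O(N^{1+\delta})$. Let $t,b$ be constructible with $n\le t\le n^{O(1)}$. If $L$ has a single-tape verifier with time $O(t)$ and certificates of any length, then for every $\varepsilon>0$,*
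$$L\in\mathsf{VER}\Bigl(n^\varepsilon\Bigl(t+\min\Bigl\{n^2,\frac{t^2}{(b+1)^2}\Bigr\}\Bigr),\ b\Bigr).$$

**Proof.** After changing $t$ by a constant factor, assume that the verifier $V$ runs in time $t$, starts by entering the first cell from the left, and accepts by leaving it to the left. Let $\sigma_0$ be the resulting two-entry crossing sequence at the left end.

Call a tape segment with given initial contents *consistent* with crossing sequences at its two ends if the following replay succeeds. The replay begins with the first entry on the left. Whenever the head exits, its state must match the next unused entry at that end, and it re-enters there with the following entry. The replay must end with an exit to the left that exhausts both sequences. An accepting run makes every segment consistent, and adjacent consistent segments can be joined [10].

*A test for the right part of the tape.* Let $s=\lceil\sqrt t\rceil$. Given a suffix $u$ of $z$ and a crossing sequence $\sigma$ of length at most $s$, consider this alternating procedure.

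1. Guess a certificate length $|w|\le t$. Guess a division of an initial part of the blank-padded tape $u\#w$ into $s+1$ blocks, the first of length between $1$ and $s$ and the others of length $s$.
2. Guess crossing sequences between the blocks, of total length at most $s$. Put $\sigma$ at the far left and the empty sequence at the far right.
3. Universally choose a block, and then guess the bits of $w$ inside it.
4. Check that this block is consistent, allowing $t$ steps of replay.

If the procedure accepts, joining the blocks gives a certificate $w$ for which the whole right part is consistent with $\sigma$.

Conversely, suppose $\sigma$ comes from an accepting run. That run visits at most $t$ cells, so we may truncate $w$ to length $t$, and the head never passes the last block. One of the $s$ choices of first block gives at most $t/s\le s$ crossings between blocks. Hence the procedure accepts.

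*Making the test deterministic.* Step 4 uses space $O(s)$ and time $n^{O(1)}$. Following [18], guess about $n^\delta$ equally spaced configurations, universally choose two consecutive ones, and recurse to constant depth. The entire procedure then has a constant number of alternations and time $O((|u|+s)n^\delta)$.

Every language in nondeterministic multi-tape time $O(N)$ reduces to SAT in deterministic time $\tilde O(N)$ [23]. By the hypothesis and padding, removing one quantifier block raises the running time to a power arbitrarily close to $1$. We remove all blocks and simulate the result on one tape, which squares the time. With the exponents chosen small enough, the test takes
$$O\bigl(n^{\varepsilon/2}(|u|+s)^2\bigr)$$
steps.

*The new verifier.* Let $C$ bits suffice to encode a state of $V$, and put $E=\max\{s,\lceil4Ct/(b+1)\rceil\}$.

Suppose first that $E<n$ and $b\ge2\lceil\log n\rceil$. In an accepting run, the boundary to the left of one of the last $E$ input cells is crossed at most $t/E\le s$ times. The new certificate names this boundary and its crossing sequence $\sigma$, using at most $\lceil\log n\rceil+Ct/E\le b$ bits.

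The verifier moves $\sigma$ to that boundary in $O(E^2)$ steps. It checks the left part against $\sigma_0$ and $\sigma$ by a clocked replay, in $O(t\log t+s^2)$ steps. It then applies the test above to the right part. Completeness and soundness follow from the properties of consistency. The total time is $O(n^{\varepsilon/2}E^2)$, which is within the claimed bound because $E<n$.

In the remaining cases, the verifier uses no certificate and applies the test to $u=z$ and $\sigma=\sigma_0$. This takes $O(n^{\varepsilon/2}(n^2+t))$ steps. Either $E\ge n$, or $b=O(\log n)$ and $t\ge n$. In both cases
$$n^2=O\bigl(t+t^2\log^2n/(b+1)^2\bigr),$$
and the claimed bound follows. $\square$

**Remark 5.3.** Suppose a realized curve with $n\le T_\infty\le n^{O(1)}$ exceeded $T_\infty+\min\{n^2,T_\infty^2/(b+1)^2\}$ by a polynomial factor at some constructible $b(n)$. Then, for some $\delta>0$, SAT would not be decidable in multi-tape time $O(N^{1+\delta})$. To our knowledge this remains open; see the discussion in [24].

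## 6. Comments

Within the range of Theorem 4.1, monotonicity and the Verifier Trade-off Theorem are the only constraints on how verification time depends on certificate length. Theorem 5.2 shows that the upper limits of this range cannot be relaxed polynomially without a new lower bound for SAT. In the communication model of Definition 3.2, the characterization has no such restriction.

We do not prove a realization theorem for multi-tape verifiers with unrestricted space, which are the main model of [2]. There, by [23], any polynomial gap between solving and polynomial-time verification would already give the same lower bound for SAT.

Two questions seem more accessible. The first is to characterize communication curves when the certificate is public, free and much longer than the conversation. Our construction does not reach this regime, because testing an $a$-bit root costs $\Omega(a)$ bits. The second is to realize arbitrary curves with logarithmic-space multi-tape verifiers. Lemma 4.2 supplies lower bounds in that model, but the flat stretches would need a small-space replacement for Lemma 4.3.

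## 7. Declaration on the use of generative AI

This paper, including its proofs, was written by Claude, an AI system. The proofs have not been machine-checked.
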